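\documentclass{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\Pre}{Pre}
\DeclareMathOperator{\Post}{Post}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dH}{\mathbf{d}_H}

\begin{document}

\begin{abstract}
Borri, Pola and Di Benedetto constructed symbolic models that are alternating approximately bisimilar to a sampled nonlinear control system, assuming incremental input--to--state stability and Lipschitz disturbance signals. For systems on a compact convex invariant set, we allow measurable disturbances and replace stability by a strictly weaker condition. It is necessary and sufficient for all fine enough discretizations to be approximately bisimilar to the system through control--preserving relations. A precision proportional to the mesh is attained in this sense exactly when the reachable--set maps are Hausdorff contractions for a metric equivalent to the norm. For such a system with a Lipschitz vector field, a model of precision $\eps$ is computed with polynomially many operations in $1/\eps$, without a Lyapunov function. It has the optimal order $\eps^{-n}$ of states and $O(\eps^{-n})$ disturbance labels. For continuously differentiable dynamics, contraction in a Finsler metric needs to be checked only on normals to reachable sets. We deduce that a class of Lur'e systems, including multistable ones, has such models when the nonlinearity acts on a small enough scale relative to the disturbance.
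\end{abstract}

\title[Symbolic models beyond incremental stability]{Symbolic models for nonlinear control systems with disturbances beyond incremental stability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

A symbolic model replaces a continuous control system by a finite game, on which controllers for logic specifications can be computed. When the model is alternating approximately bisimilar to the system, strategies can be transferred in both directions. Up to the chosen precision, a control problem is then solvable on the model exactly when it is solvable on the system.

The general constructions of approximately bisimilar models \cite{GP} for nonlinear control systems rest on incremental stability \cite{Ang,PGT,GPT}. In the presence of disturbances, Pola and Tabuada \cite[Theorem 4.1]{PT} proved that an incrementally globally asymptotically stable ($\delta$--GAS) system with compact input sets has a countable model of any precision, for a sampling time depending on the precision. Borri, Pola and Di Benedetto \cite[Theorem 4.2]{BPD} gave an effective construction for every sampling time. They assume an incremental input--to--state stability ($\delta$--ISS) Lyapunov function and uniformly Lipschitz disturbance signals. Their disturbance labels approximate all these signals within some $\theta_d$ in the supremum norm, so the number of labels is at least exponential in $1/\theta_d$ \cite{KT}.

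Other work dispenses with stability by changing the conclusion. One obtains one--sided relations \cite{ZPMT,RWR}, completeness with respect to a perturbed system \cite{Liu}, a state--dependent precision for autonomous deterministic systems \cite{CSGAM}, or a pair of one--sided models for monotone systems \cite{SMMGA}. The recent paper \cite{SMMGA} still describes incrementally stable systems as the only class for which complete abstractions were known.

In this paper we keep the conclusion of \cite{BPD} and determine what it requires. Incremental stability compares two trajectories driven by the \emph{same} disturbance, whereas a bisimulation may answer one disturbance by another. For sampled systems on a compact convex invariant set, with measurable or Lipschitz disturbances and relations that preserve the control, our main contribution is the following.

\bigskip
\textit{All discretizations of mesh $\mu$ are alternating $O(\mu)$--approximately bisimilar to the system if and only if its reachable sets contract in a metric equivalent to the norm. This can happen for systems that are not incrementally stable. When it happens and the vector field is Lipschitz, a model of precision $\eps$ with the optimal order of states can be computed with polynomially many operations in $1/\eps$.}
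\bigskip

We also give the exact condition for convergence at an arbitrary rate. Every $\delta$--GAS system satisfies it, so on compact invariant sets the conclusion of \cite{BPD} is recovered without a Lyapunov function and without regularity of the disturbances.

Several ingredients have precedents. Hausdorff contractions go back to Nadler \cite{Nad}. Their robustness to discretization underlies the shadowing theorems of Pilyugin and Rieger \cite{PR} and, in another form, the bisimulation functions of Girard and Pappas \cite{GP}. Our numerical scheme is the fully discrete Euler method for differential inclusions \cite{DF,BR}. To the best of our knowledge, the converse results, the use of extremal trajectories to establish bisimilarity, and the resulting models for multistable systems are new.

Section \ref{sec2} fixes the setting. Section \ref{sec3} introduces the conditions that replace incremental stability and shows how to test them. Section \ref{sec4} contains the main theorem. Section \ref{sec5} applies it to systems that are not incrementally stable, and Section \ref{sec6} concludes.

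\section{Preliminary definitions}\label{sec2}

\subsection{Notation}
We write $\|\cdot\|$ for the infinity norm and $\dH$ for the associated Hausdorff distance. The Hausdorff distance of another metric $\rho$ is $\rho_H$. A subset of $Y$ is $\nu$--dense if every point of $Y$ is within distance $\nu$ of it. The least number of closed balls of radius $\eps$ covering $Y$ is $\Cov_\eps(Y)$.

The composition of two relations is $GG'=\{(x,z): (x,y)\in G,\ (y,z)\in G'\text{ for some }y\}$. We write $P\sim_G P'$ if every $x\in P$ has some $y\in P'$ with $(x,y)\in G$, and every $y\in P'$ has some $x\in P$ with $(x,y)\in G$. Thus $P\sim_G P'\sim_{G'}P''$ implies $P\sim_{GG'}P''$.

A vector $p$ is a \emph{proximal normal} to a closed set $R$ at $z\in R$ if, for some $t>0$, $z$ is a point of $R$ nearest to $z+tp$ in the Euclidean norm. In that case $p^{T}(w-z)\le C\|w-z\|^2$ for some $C$ and all $w\in R$.

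\subsection{Control systems and incremental stability}\label{setting}
We consider the system
\[
\Sigma:\qquad \dot x=f(x,u,d),\qquad x\in X,\quad u\in U,\quad d\in D .
\]
The sets $X\subset\R^n$ and $U\subset\R^m$ are compact and convex with nonempty interior, and $D\subset\R^l$ is compact and nonempty. The map $f:\R^n\times U\times D\to\R^n$ is continuous, and locally Lipschitz in $x$ uniformly in $(u,d)$. A sampling time $\tau>0$ is fixed, and controls are constant on sampling intervals. The set $\mathcal D_\tau$ of disturbances on one interval is either of the following:
\begin{itemize}
\item[(D1)] all measurable functions $[0,\tau]\to D$;
\item[(D2)] all $\kappa$--Lipschitz functions $[0,\tau]\to D$, where $\kappa>0$ and $D$ is convex, as in \cite{BPD}.
\end{itemize}
We assume that $X$ is invariant: for $x\in X$, $u\in U$ and $d\in\mathcal D_\tau$, the trajectory $\xi_{xud}$ exists on $[0,\tau]$ and stays in $X$. Put
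\[
\varphi_{ud}(x)=\xi_{xud}(\tau),\qquad S_u(x)=\{\varphi_{ud}(x):d\in\mathcal D_\tau\},\qquad R_u(x)=\overline{S_u(x)} .
\]

Fix a box $\hat X\supseteq X$. On $\hat X\times U\times D$, let $L$ be a Lipschitz constant of $f$ in $x$, and let $\omega$ be a concave nondecreasing modulus of continuity of $f$ with $\omega(r)\ge r$. We say that \emph{$f$ is Lipschitz} when $\omega$ is taken linear. With $\Lambda=e^{L\tau}$, Gronwall's inequality shows that each $\varphi_{ud}$ is $\Lambda$--Lipschitz and that
\begin{equation}\label{gron}
\dH(R_u(x),R_v(y))\le \Lambda\big(\|x-y\|+\tau\,\omega(\|u-v\|)\big).
\end{equation}
Let $\mathcal F_u$ be the uniform closure of $\{\varphi_{ud}:d\in\mathcal D_\tau\}$. It is compact by the Arzel\`a--Ascoli theorem, so $R_u(x)=\{\varphi(x):\varphi\in\mathcal F_u\}$.

We need incremental stability only at the sampling instants.

\begin{definition}
$\Sigma$ is \emph{$\delta$--GAS} if there is a $\mathcal{KL}$ function $\beta$ such that $\|\Phi(x)-\Phi(y)\|\le\beta(\|x-y\|,k)$ for all $x,y\in X$ and every composition $\Phi$ of $k\ge0$ maps of the form $\varphi_{ud}$.
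\end{definition}

The Lyapunov function $V$ assumed in \cite{BPD} satisfies $\underline\alpha(\|x-y\|)\le V(x,y)\le\overline\alpha(\|x-y\|)$ and decays at a rate $\lambda>0$ under equal inputs. It therefore gives $\delta$--GAS with $\beta(r,k)=\underline\alpha^{-1}(e^{-\lambda\tau k}\overline\alpha(r))$.

\subsection{Transition systems and approximate equivalence notions}
The sampled system $T_\tau(\Sigma)$ has states $X$, control labels $U$, disturbance labels $\mathcal D_\tau$ and transitions $x\mapsto\varphi_{ud}(x)$.

A \emph{symbolic model} is a tuple $T=(Q,A,B,F,H)$. Here $Q$, $A$ and $B$ are finite nonempty sets of states, control labels and disturbance labels, $F:Q\times A\times B\to Q$ is the transition map, and $H:Q\to X$ is the output map. Thus all nondeterminism is carried by the disturbance labels. We put $\Post_a(q)=\{F(q,a,b):b\in B\}$.

\begin{definition}[\cite{PT,BPD}]\label{bis}
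$T_\tau(\Sigma)$ and $T$ are \emph{alternating $\eps$--approximately ($A\eps A$) bisimilar} if there is a relation $\mathcal R\subseteq X\times Q$, projecting onto both $X$ and $Q$, such that for all $(x,q)\in\mathcal R$:
\begin{itemize}
\item[(i)] $\|x-H(q)\|\le\eps$;
\item[(ii)] $\forall u\ \exists a\ \forall b\ \exists d$ such that $(\varphi_{ud}(x),F(q,a,b))\in\mathcal R$;
\item[(iii)] $\forall a\ \exists u\ \forall d\ \exists b$ such that $(\varphi_{ud}(x),F(q,a,b))\in\mathcal R$.
\end{itemize}
\end{definition}

When $A\subset U$, we call $\mathcal R$ \emph{control--preserving} if $S_a(x)\sim_{\mathcal R}\Post_a(q)$ for all $(x,q)\in\mathcal R$ and $a\in A$. This means that a symbolic control is applied to the plant unchanged. The relation used in \cite{BPD} has this property. We write $T\cong_\eps\Sigma$ if $T$ and $T_\tau(\Sigma)$ are $A\eps A$ bisimilar through a control--preserving relation.

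\section{Contraction of reachable sets}\label{sec3}

Let $E_r=\{(x,y)\in X\times X:\|x-y\|\le r\}$. Since $X$ is convex, $E_rE_s=E_{r+s}$ for $r,s\ge0$. For $G\subseteq X\times X$ define
\[
\Pre(G)=\{(x,y)\in X\times X: R_u(x)\sim_G R_u(y)\text{ for all }u\in U\}.
\]
This operator is monotone and satisfies
\begin{equation}\label{pre}
\Pre(G^{-1})=\Pre(G)^{-1},\qquad \Pre(G)\Pre(G')\subseteq\Pre(GG').
\end{equation}

\begin{definition}
The \emph{matching margin} $\sigma(\eps)$ is the supremum of the numbers $r\in(0,\eps]$ for which some relation $Z$ satisfies
\begin{equation}\label{margin}
E_0\subseteq Z\subseteq E_\eps,\qquad E_rZE_r\subseteq\Pre(Z).
\end{equation}
If there is no such $r$, then $\sigma(\eps)=0$.
\end{definition}

In words, two copies of $\Sigma$ can answer each other's disturbances and remain $\eps$--close, although both are displaced by up to $r$ at every step. The function $\sigma$ is nondecreasing, and \eqref{margin} is solvable for every $r\in(0,\sigma(\eps))$. Positivity of $\sigma$ is a game analogue of chain continuity \cite{Akin}. The next result is the usual argument that asymptotic stability implies total stability.

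\begin{proposition}\label{gas}
If $\Sigma$ is $\delta$--GAS, then $\sigma(\eps)>0$ for all $\eps>0$.
\end{proposition}

\begin{proof}
Choose $\eta\in(0,\eps/2]$ with $\beta(\eta,0)\le\eps/2$, an integer $K\ge1$ with $\beta(\eta,K)\le\eta/2$, and $r>0$ with $2K\Lambda^Kr\le\eta/2$. Consider all sequences in $X$ such that
\[
x_0=y_0,\qquad x_{k+1}=\varphi_k(\tilde x_k),\qquad y_{k+1}=\varphi_k(\tilde y_k),
\]
where $\varphi_k\in\bigcup_u\mathcal F_u$ and $(x_k,\tilde x_k),(y_k,\tilde y_k)\in E_r$. Let $Z$ be the set of all pairs $(x_k,y_k)$ that occur. Then $E_0\subseteq Z$, and matching $\varphi(\tilde x)$ with $\varphi(\tilde y)$ gives $E_rZE_r\subseteq\Pre(Z)$.

The $\delta$--GAS estimate passes to uniform limits of the maps. During $j\le K$ steps, the displacements change each sequence by at most $K\Lambda^Kr$. Hence
\[
\|x_{k+j}-y_{k+j}\|\le\beta(\|x_k-y_k\|,j)+\eta/2 .
\]
By induction the distance is at most $\eta$ at multiples of $K$, and at most $\eps$ at all times. So $Z\subseteq E_\eps$.
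\end{proof}

We now turn to margins proportional to $\eps$.

\begin{definition}\label{setc}
$\Sigma$ is \emph{set contractive} if there are a metric $\rho$ on $X$ and constants $C\ge1$, $\theta\in(0,1)$ such that, for all $x,y\in X$ and $u\in U$, we have $\|x-y\|\le\rho(x,y)\le C\|x-y\|$ and
\begin{equation}\label{contr}
\rho_H(R_u(x),R_u(y))\le\theta\,\rho(x,y).
\end{equation}
\end{definition}

A $\delta$--GAS system with $\beta(r,k)=C\theta^kr$ is set contractive. Indeed, one can take for $\rho(x,y)$ the supremum of $\theta^{-k}\|\Phi(x)-\Phi(y)\|$ over all $k$ and all $k$--fold compositions $\Phi$.

\begin{theorem}\label{linear}
$\Sigma$ is set contractive if and only if $\liminf_{\eps\to0}\sigma(\eps)/\eps>0$.
\end{theorem}

\begin{proof}
Suppose that $\Sigma$ is set contractive. Let $Z=\{\rho\le\eps\}$ and $r=(1-\theta)\eps/(2C)$. On $E_rZE_r$ we have $\rho\le(2-\theta)\eps$. Since $\theta(2-\theta)\le1$ and the sets $R_u(x)$ are compact, \eqref{margin} holds.

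Conversely, suppose that the lower limit is positive. As $\sigma$ is nondecreasing, there is $c\in(0,1)$ with $\sigma(\eps)>c\eps$ for all $\eps\in(0,\operatorname{diam}X]$. Put $K=\lceil2/c^2\rceil$ and fix $t\in(0,\operatorname{diam}X]$. Let $Z$ solve \eqref{margin} with precision $t/2$ and margin $r=ct/2$. Let $Y$ solve it with precision $r$ and margin $cr$. Define
\[
G_j=ZY^j,\qquad 0\le j\le K .
\]
Thus a pair in $G_j$ is joined by a chain with one coarse link and $j$ fine links.

We have $E_0\subseteq\Pre(Z)$, $E_{cr}\subseteq\Pre(Y)$ and $Kcr\ge t$. By \eqref{pre},
\[
E_t\subseteq E_0(E_{cr})^K\subseteq\Pre(G_K).
\]
The margin of the coarse link absorbs one fine link at each step. Precisely, $Y\subseteq E_r$ and $Y\subseteq\Pre(Y)$, so for $j\ge1$,
\[
G_j\subseteq (ZE_r)Y^{j-1}\subseteq\Pre(Z)\Pre(Y)^{j-1}\subseteq\Pre(G_{j-1}).
\]
Finally $G_0\subseteq E_{t/2}$. Hence, in the list $E_t,G_K,\dots,G_1,E_{t/2}$, each relation is contained in $\Pre$ of the next one. All of them lie in $E_{(K+1)t/2}$.

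Set $\theta=2^{-1/(K+1)}$. Call a sequence of relations $(W_k)_{k\ge0}$ \emph{$s$--admissible} if
\[
W_k\subseteq\Pre(W_{k+1})\cap E_{\theta^ks}\qquad\text{for all }k .
\]
Concatenating the lists for $t,t/2,t/4,\dots$ gives a $(K+1)t$--admissible sequence with $W_0=E_t$. Define $\rho(x,y)$ as the infimum of the $s>0$ such that $(x,y)\in W_0$ for some $s$--admissible sequence. Then
\[
\|x-y\|\le\rho(x,y)\le(K+1)\|x-y\| .
\]
By \eqref{pre}, the termwise inverse of an $s$--admissible sequence is $s$--admissible, and its termwise composition with an $s'$--admissible sequence is $(s+s')$--admissible. So $\rho$ is a metric.

If $(W_k)$ is $s$--admissible, then $(W_{k+1})$ is $\theta s$--admissible, so $\rho\le\theta s$ on $W_1$. For $(x,y)\in W_0$ we have $R_u(x)\sim_{W_1}R_u(y)$. Taking the infimum over $s$ gives \eqref{contr}.
\end{proof}

We next give a differential test for \eqref{contr}. Suppose that $\partial f/\partial x$ exists and is continuous. By the variational equation the Jacobians $D\varphi_{ud}$ are bounded and equicontinuous, so every $\varphi\in\mathcal F_u$ is $C^1$ on $\operatorname{int}X$.

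Let $|\cdot|_x$, $x\in X$, be norms on $\R^n$ with $(x,v)\mapsto|v|_x$ continuous, and let $|\cdot|_x^*$ be the dual norms. The \emph{Finsler metric} $\rho(x,y)$ is the infimum of $\int|\dot\gamma|_\gamma$ over piecewise $C^1$ curves in $X$ from $x$ to $y$. A constant multiple of $\rho$ satisfies the two--sided bound of Definition \ref{setc}. Moreover
\begin{equation}\label{local}
\rho(x,y)=(1+o(1))\,|y-x|_x\qquad\text{uniformly as }\|x-y\|\to0 .
\end{equation}
The segment gives the upper bound in \eqref{local}. The lower bound holds because almost minimizing curves stay within $O(\|x-y\|)$ of $x$.

\begin{theorem}\label{extremal}
Suppose that $\partial f/\partial x$ is continuous. A Finsler metric satisfies \eqref{contr} if and only if
\begin{equation}\label{costate}
|D\varphi(x)^Tp|_x^*\le\theta\,|p|^*_{\varphi(x)}
\end{equation}
whenever $u\in U$, $x\in\operatorname{int}X$, $\varphi\in\mathcal F_u$, and $p$ is a proximal normal to $R_u(x)$ at $\varphi(x)$.
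\end{theorem}

\begin{proof}
Assume \eqref{costate}. Take $x,y\in\operatorname{int}X$ and $x'\in R_u(x)$, and let $\gamma(s)=x+s(y-x)$. For $\eta\in(0,1]$, let $N$ be the norm whose unit ball is the sum of the unit ball of $|\cdot|_{x'}$ and the Euclidean ball of radius $\eta$. Each boundary point of this unit ball lies on an inscribed Euclidean ball. In particular $N$ is differentiable away from $0$. Its gradients have norm $1$ in the dual of $N$, hence norm at most $1$ in $|\cdot|^*_{x'}$. The function
\[
\psi(s)=\min\{N(x'-w):w\in R_u(\gamma(s))\}
\]
is Lipschitz by \eqref{gron}, and $\psi(0)=0$.

Let $s\in(0,1)$ be a point where $\psi$ is differentiable. If $\psi(s)=0$, then $\psi'(s)=0$. Otherwise choose a minimizer $w=\varphi(\gamma(s))$ with $\varphi\in\mathcal F_u$, and put $p=\nabla N(x'-w)$. The open $N$--ball of radius $\psi(s)$ about $x'$ misses $R_u(\gamma(s))$. It contains an open Euclidean ball that has $w$ on its boundary and has centre $w+tp$ for some $t>0$. So $p$ is a proximal normal at $w$.

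The function $s'\mapsto N(x'-\varphi(\gamma(s')))$ majorizes $\psi$ and equals it at $s$. The two derivatives at $s$ therefore agree, and
\[
|\psi'(s)|=|p^TD\varphi(\gamma(s))(y-x)|\le\theta\,|p|_w^*\,|y-x|_{\gamma(s)}\le\theta(1+o(1))\,|y-x|_x .
\]
The last step uses $|p|^*_{x'}\le1$ and $\|w-x'\|=O(\|x-y\|)$. The term $o(1)$ tends to $0$ with $\|x-y\|$, uniformly in all choices.

Now integrate over $s$, let $\eta\to0$, apply \eqref{local}, and exchange $x$ and $y$. For every $\theta'>\theta$ we obtain $r>0$ such that
\[
\rho_H(R_u(x),R_u(y))\le\theta'\rho(x,y)\qquad\text{whenever }\|x-y\|<r .
\]
By continuity this extends from $\operatorname{int}X$ to $X$. Subdividing an almost minimizing curve removes the restriction on $\|x-y\|$. Letting $\theta'\to\theta$ gives \eqref{contr}.

Conversely, assume \eqref{contr}, and let $p$ be a proximal normal to $R_u(x)$ at $x'=\varphi(x)$. Given $v\in\R^n$ and small $t>0$, choose $z\in R_u(x)$ with $\rho(z,\varphi(x+tv))\le\theta\rho(x,x+tv)$. Then $z-x'=O(t)$, so $p^T(z-x')\le O(t^2)$. By \eqref{local},
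\[
p^T\big(\varphi(x+tv)-x'\big)\le p^T\big(\varphi(x+tv)-z\big)+O(t^2)\le\theta t\,|p|^*_{x'}|v|_x+o(t).
\]
Dividing by $t$ and letting $t\to0$ gives \eqref{costate}.
\end{proof}

\begin{remark}\label{pmp}
Suppose also that (D1) holds, $D$ is convex and $f$ is affine in $d$. Then $\mathcal D_\tau$ is weak$^*$ compact and trajectories depend continuously on $d$ in this topology, so every $\varphi\in\mathcal F_u$ is some $\varphi_{ud}$. We have $D\varphi_{ud}(x)^Tp=p(0)$, where
\[
\dot p(t)=-\frac{\partial f}{\partial x}(\xi_{xud}(t),u,d(t))^Tp(t),\qquad p(\tau)=p .
\]
Pontryagin's principle with free endpoint \cite{BP} states the following. If $d$ minimizes a smooth function $\Psi$ of the terminal state and $p(\tau)=-\nabla\Psi$, then $d(t)$ maximizes $p(t)^Tf(\xi_{xud}(t),u,\cdot)$ over $D$ for almost every $t$. It applies to each proximal normal, with $\Psi$ a multiple of a squared Euclidean distance. Hence \eqref{costate} needs to be checked only along extremal disturbances and their own costates.
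\end{remark}

\begin{remark}
Classical Finsler contraction analysis \cite{FS} imposes \eqref{costate} for all disturbances and all covectors. Theorem \ref{extremal} can be viewed as a Finsler form of Mordukhovich's coderivative criterion \cite{Mor}; see \cite{Pang} for coderivatives of reachable maps. The dynamics of normals is used in \cite{KLRTTT,KLR} to study invariant sets under bounded noise. Theorem \ref{linear} is similar in spirit to the result that Lipschitz shadowing implies structural stability \cite{PTi}.
\end{remark}

\section{Alternating approximately bisimilar symbolic models}\label{sec4}

We describe the models by their accuracy over one step, so that the results do not depend on a particular numerical scheme.

\begin{definition}\label{disc}
A symbolic model $T$ is a \emph{$\mu$--discretization} of $\Sigma$, where $\mu>0$, if:
\begin{itemize}
\item[(i)] $Q$ is a $\mu$--dense subset of $X$ and $H$ is the inclusion;
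\item[(ii)] $A\subset U$, and every $u\in U$ has some $a\in A$ with $\sup_{x}\dH(R_u(x),R_a(x))\le\mu$;
\item[(iii)] $\dH(\Post_a(q),R_a(q))\le\mu$ for all $q\in Q$ and $a\in A$.
\end{itemize}
\end{definition}

Quantizing $X$, $U$ and $\mathcal D_\tau$ finely enough and rounding endpoints to the grid, as in \cite{BPD}, produces a $\mu$--discretization. To specify a model it suffices to give nonempty sets $\Post_a(q)$. They are then enumerated, with repetitions, by a set $B$ of size $\max_{q,a}|\Post_a(q)|$.

For algorithmic statements, the \emph{data} are $\tau$, $\kappa$ in case (D2), $\hat X$, $L$, $\omega$, a bound on $f$, a procedure evaluating $f$, and procedures listing $\nu$--dense subsets of $X$, $U$ and $D$. These subsets are assumed to have $O(\nu^{-n})$, $O(\nu^{-m})$ and $O(\nu^{-l})$ points and to be listed at polynomial cost. We count arithmetic operations, comparisons, roundings and evaluations of $f$. Implicit constants may depend on $\Sigma$ and $\tau$, and degrees of polynomials on $n$, $m$ and $l$.

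\begin{lemma}\label{build}
For every $\mu>0$, one can compute from the data a $\mu$--discretization whose states are pairwise at least $\mu/4$ apart. If $f$ is Lipschitz, then $|A|=O(\mu^{-m})$ and the number of operations is polynomial in $1/\mu$.
\end{lemma}

\begin{proof}
We first approximate one set $R_u(x)$. Compose $f$ with the projection of the state onto $\hat X$. This makes $f$ bounded and globally Lipschitz in the state, and leaves trajectories in $X$ unchanged. Let $h=\tau/N\le1$ with $N$ an integer, and let $D_h$ be an $h^2$--dense subset of $D$. We define letters $\ell$, vector fields $f_\ell$ and admissible words $\ell_0\cdots\ell_{N-1}$.

In case (D1), a letter consists of $z_0,\dots,z_n\in D_h$ and of nonnegative multiples $\lambda_0,\dots,\lambda_n$ of $1/N$ with sum $1$. We put $f_\ell=\sum_j\lambda_jf(\cdot,u,z_j)$, and every word is admissible. In case (D2), a letter is a point $\ell\in D_h$ and $f_\ell=f(\cdot,u,\ell)$. A word is admissible if $\|\ell_{i+1}-\ell_i\|\le\kappa h+2h^2$ for all $i$.

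We claim that every $d\in\mathcal D_\tau$ has an admissible word, and every admissible word has some $d\in\mathcal D_\tau$, such that $\xi=\xi_{xud}$ satisfies
\begin{equation}\label{cons}
\xi((i+1)h)=\xi(ih)+hf_{\ell_i}(\xi(ih))+O(h\,\omega(h)),\qquad 0\le i<N .
\end{equation}

In case (D1), the average of $f(\xi(ih),u,d(t))$ over the $i$th interval lies in the convex hull of $f(\xi(ih),u,D)$. Carath\'eodory's theorem, followed by rounding of the points and weights, gives $\ell_i$. Conversely, given a word, let $d$ take the value $z_j$ for a time $\lambda_jh$ in each interval.

In case (D2), choose $\ell_i$ within $h^2$ of $d(ih)$. Conversely, interpolate an admissible word linearly, keeping it constant on the last interval. The result is $(\kappa+2h)$--Lipschitz with values in $D$. Shrinking it towards a point of $D$ by the factor $\kappa/(\kappa+2h)$ gives $d\in\mathcal D_\tau$. In both directions $\|d(t)-\ell_i\|=O(h)$ on the $i$th interval, and \eqref{cons} follows from the concavity of $\omega$. This proves the claim.

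Given a word, let $y_0=x$, and let $y_{i+1}$ be $y_i+hf_{\ell_i}(y_i)$ rounded to $h^2\mathbb Z^n$. Let $P$ be the set of all endpoints $y_N$ of admissible words. By \eqref{cons} and the discrete Gronwall inequality, $\dH(P,R_u(x))\le C\omega(h)$, with $C$ computable from the data. We compute $P$ by storing, for each $i$, only the set of attainable pairs $(y_i,\ell_{i-1})$. The points $y_i$ remain in a bounded set, so they take $O(h^{-2n})$ values. The cost is thus polynomial in $1/h$. Choose $h$ with $C\omega(h)\le\mu/4$.

Let $Q$ be a maximal $\mu/4$--separated subset of a finite $\mu/4$--dense subset of $X$. Then $Q$ is $\mu/2$--dense. Let $A$ be $\nu$--dense in $U$, where $\Lambda\tau\omega(\nu)\le\mu$. Let $\Post_a(q)$ consist of the points of $Q$ within $3\mu/4$ of the set $P$ computed for $(q,a)$. By \eqref{gron}, this is a $\mu$--discretization. When $\omega$ is linear, $h$ and $\nu$ can be taken of order $\mu$.
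\end{proof}

We can now state the main result.

\begin{theorem}\label{main}
Let $\Sigma$ and $\tau$ be as in Section \ref{setting}, with disturbances of type \textup{(D1)} or \textup{(D2)}.
\begin{itemize}
\item[(i)] If $\mu<\sigma(\eps/2)/(3\Lambda+9)$, then $T\cong_\eps\Sigma$ for every $\mu$--discretization $T$. Conversely, if $T\cong_\eps\Sigma$ for every $\mu$--discretization $T$, then
\[
\sigma(2\eps)\ge\min\{2\eps,\mu/(4\Lambda)\}.
\]
Hence such a $\mu$ exists for every $\eps>0$ if and only if $\sigma$ is everywhere positive. This holds in particular if $\Sigma$ is $\delta$--GAS.
\item[(ii)] $\Sigma$ is set contractive if and only if there is $c>0$ such that, for all small $\eps$, every $c\eps$--discretization $T$ satisfies $T\cong_\eps\Sigma$.
\item[(iii)] There is an algorithm, using only the data and $\eps$, that halts whenever $\sigma(\eps/2)>0$. Whenever it halts, it returns a model $T\cong_\eps\Sigma$ together with the relation.
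\item[(iv)] If $\Sigma$ is set contractive and $f$ is Lipschitz, this algorithm uses a number of operations polynomial in $1/\eps$. As $\eps\to0$, its output satisfies $|Q|=O(\eps^{-n})$, $|A|=O(\eps^{-m})$ and
\[
|B|=O\Big(\max_{x,u}\Cov_\eps(R_u(x))\Big)=O(\eps^{-n}).
\]
\end{itemize}
\end{theorem}

Before the proof, we compare the sizes in (iv) with what any model must have.

\begin{proposition}\label{lower}
Every symbolic model that is $A\eps A$ bisimilar to $T_\tau(\Sigma)$ satisfies
\[
|Q|\ge\frac{\operatorname{vol}(X)}{(2\eps)^n},\qquad |B|\ge\max_x\min_u\Cov_\eps(R_u(x)).
\]
Thus the order of $|Q|$ in Theorem \ref{main}\textup{(iv)} is optimal. So is that of $|B|$, if $\inf_u\operatorname{vol}(R_u(x))>0$ for some $x$.
\end{proposition}

\begin{proof}
The balls of radius $\eps$ centred at the outputs cover $X$. For the second bound, given $x$, choose a related state $q$ and any $a\in A$. By Definition \ref{bis}(iii), there is $u$ such that the closed balls of radius $\eps$ centred at $H(F(q,a,b))$, $b\in B$, cover $S_u(x)$. They also cover its closure.
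\end{proof}

The algorithm relies on a finite test. Given a $\mu$--discretization, put $e=(\Lambda+3)\mu$. An \emph{$\eps$--certificate} is a relation $G\subseteq(Q\times Q)\cap E_{\eps-e}$ that contains the diagonal of $Q$ and satisfies
\begin{equation}\label{cert}
\Post_a(q)\sim_G\Post_a(q')\quad\text{for all }a\in A\text{ and }(q,q')\in(E_{2e}G)\cap(Q\times Q).
\end{equation}

\begin{lemma}\label{certificate}
Let $T$ be a $\mu$--discretization.
\begin{itemize}
\item[(a)] If $G$ is an $\eps$--certificate, then $T\cong_\eps\Sigma$ through $\mathcal R=E_eG$.
\item[(b)] If $3e<\sigma(\eps/2)$, an $\eps$--certificate exists.
\item[(c)] One can find an $\eps$--certificate, or decide that none exists, with a number of operations polynomial in the size of $T$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The relation $\mathcal R$ lies in $E_\eps$. It projects onto $X$ and $Q$, because $G$ contains the diagonal and $Q$ is $\mu$--dense. Let $(x,q)\in\mathcal R$, and choose $q_0\in Q$ within $\mu$ of $x$. Then $(q_0,q)\in E_{2e}G$. If $u$ and $a$ are as in Definition \ref{disc}(ii), then
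\[
\dH(R_u(x),\Post_a(q_0))\le(\Lambda+2)\mu<e .
\]
Since $S_u(x)$ is dense in $R_u(x)$, we obtain
\[
S_u(x)\sim_{E_e}\Post_a(q_0)\sim_G\Post_a(q).
\]
Hence $S_u(x)\sim_{\mathcal R}\Post_a(q)$, which gives Definition \ref{bis}(ii). The choice $u=a$ gives Definition \ref{bis}(iii) and shows that $\mathcal R$ is control--preserving.

(b) Let $Z$ solve \eqref{margin} with precision $\eps/2$ and margin $3e$, and put $G=(E_eZE_e)\cap(Q\times Q)$. It contains the diagonal of $Q$. It lies in $E_{\eps-e}$, because $3e<\eps/2$. A pair $(q,q')$ as in \eqref{cert} belongs to $E_{3e}ZE_e\subseteq\Pre(Z)$. Therefore
\[
\Post_a(q)\sim_{E_e}R_a(q)\sim_ZR_a(q')\sim_{E_e}\Post_a(q'),
\]
which proves \eqref{cert}.

(c) Start from $G=(Q\times Q)\cap E_{\eps-e}$. Delete a pair $(q_1,q')$ whenever $\Post_a(q)\sim_G\Post_a(q')$ fails for some $a\in A$ and some $q\in Q$ within $2e$ of $q_1$. By induction, no pair belonging to a certificate is ever deleted. After at most $|Q|^2$ deletions, \eqref{cert} holds. A certificate exists exactly when the remaining relation contains the diagonal.
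\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(i) The first assertion follows from Lemma \ref{certificate}(a),(b), and the last one from Proposition \ref{gas}.

For the converse put $r=\mu/(4\Lambda)$. We build discretizations in which almost equal controls carry all possible errors of order $r$. For small $\nu>0$, take finite $\nu$--dense sets $Q_\nu\subset X$ and $U_\nu\subset U$. For each triple $(u,q,z)\in U_\nu\times Q_\nu\times Q_\nu$ with $\|q-z\|\le2r$, choose $a(u,q,z)\in U$ within $\nu$ of $u$. Since $U$ has no isolated points, these controls can be chosen distinct. They form the set $A$.

For $a=a(u,q,z)$, let $\Post_a(q)$ consist of the points of $Q_\nu$ within $\nu$ of $R_a(z)$. For $q'\ne q$, let $\Post_a(q')$ consist of those within $\nu$ of $R_a(q')$. By \eqref{gron}, the error in Definition \ref{disc}(iii) is at most $\nu+\mu/2$. So for small $\nu$ this is a $\mu$--discretization, and the hypothesis provides a control--preserving relation $\mathcal R_\nu$.

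The nonempty compact subsets of $X\times X$ form a compact space in the Hausdorff distance. Along some sequence $\nu\to0$, the closures of $\mathcal R_\nu$ therefore converge to a compact relation $W\subseteq E_\eps$. Since $Q_\nu$ is $\nu$--dense, the second projection of $W$ is all of $X$. We claim that
\begin{equation}\label{slack}
WE_r\subseteq\Pre(W).
\end{equation}

Let $(x,y)\in W$, $(y,z)\in E_r$ and $u\in U$. Choose $(x_\nu,q_\nu)\in\mathcal R_\nu$ tending to $(x,y)$, $z_\nu\in Q_\nu$ tending to $z$, and $u_\nu\in U_\nu$ tending to $u$. For small $\nu$ the label $a_\nu=a(u_\nu,q_\nu,z_\nu)$ is defined, and
\[
S_{a_\nu}(x_\nu)\sim_{\mathcal R_\nu}\Post_{a_\nu}(q_\nu).
\]
By \eqref{gron}, these two sets converge in Hausdorff distance to $R_u(x)$ and $R_u(z)$, respectively. Any point of either limit is a limit of points of the corresponding sets. A subsequence of their partners converges to a partner for $W$ in the other limit. Thus $R_u(x)\sim_WR_u(z)$, which proves \eqref{slack}.

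Put $Z=W^{-1}W$. Then $E_0\subseteq Z\subseteq E_{2\eps}$. By \eqref{slack} and \eqref{pre},
\[
E_rZE_r=(WE_r)^{-1}(WE_r)\subseteq\Pre(Z).
\]
Hence $\sigma(2\eps)\ge\min\{2\eps,r\}$.

(ii) By (i), such a constant $c$ exists exactly when $\liminf_{\eps\to0}\sigma(\eps)/\eps>0$. Now apply Theorem \ref{linear}.

(iii) For $\mu=\eps/2,\eps/4,\dots$, build the model of Lemma \ref{build} and search for an $\eps$--certificate. Stop at the first success. Lemma \ref{certificate} gives correctness. If $\sigma(\eps/2)>0$, it also shows that the algorithm halts with $\mu\ge\sigma(\eps/2)/(6\Lambda+18)$.

(iv) By Theorem \ref{linear}, the final $\mu$ is at least a constant multiple of $\eps$. Lemmas \ref{build} and \ref{certificate}(c) give the operation count and the bounds on $|Q|$ and $|A|$. The set $\Post_a(q)$ is $\mu/4$--separated and is covered by $\Cov_\eps(R_a(q))$ balls of radius $\eps+\mu$. Each ball contains $O(1)$ of its points, which gives the bound on $|B|$.
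\end{proof}

\begin{remark}
The necessity statements concern \emph{all} discretizations of a given mesh. They do not exclude specially designed models. For instance, $f\equiv0$ has $\sigma(\eps)=0$ for $\eps<\operatorname{diam}X$, and yet it has symbolic models of every precision.
\end{remark}

\section{Symbolic models of multistable systems}\label{sec5}

We now show that set contraction reaches systems to which the results of \cite{PT,BPD} do not apply. Consider the Lur'e system
\begin{equation}\label{lure}
\Sigma_s:\qquad\dot x=Mx+\Gamma u+b\,\big(s\,g(c^Tx/s)+d\big),\qquad u\in U,\quad|d|\le\bar d,
\end{equation}
with one scalar measurable disturbance. Here $M$ is Hurwitz, $b,c\in\R^n$, $\bar d>0$ and $s\in(0,1]$. The function $g\in C^1(\R)$ is bounded, and $g'(y)\to0$ as $|y|\to\infty$. There is no sector condition and no smallness condition on $g'$. For $u=d=0$, the substitution $x=sz$ removes $s$. So decreasing $s$ rescales the unforced phase portrait and preserves any multiple equilibria or oscillations.

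Let $P$ solve $M^TP+PM=-I$. We take for $X$ a sublevel set of $x^TPx$ that is large enough to be invariant for all $s\in(0,1]$.

\begin{theorem}\label{lurethm}
Suppose that $(M,b)$ is controllable and that
\begin{equation}\label{gain}
|c^TM^{-1}\Gamma u|\ne\bar d\,|c^TM^{-1}b|\qquad\text{for all }u\in U .
\end{equation}
Then for every $\tau>0$ there is $s_0>0$ such that $\Sigma_s$ is set contractive for all $s\in(0,s_0]$. In particular, Theorem \ref{main}\textup{(iv)} applies to these systems.
\end{theorem}

Condition \eqref{gain} says that no control cancels the steady--state effect of an extreme disturbance on $c^Tx$ in the linear part of the system.

\begin{proof}
Use the constant norm $|v|=(v^TPv)^{1/2}$. The operator norm $\theta_0$ of $e^{M\tau}$ is less than $1$. Fix $\theta\in(\theta_0,1)$. By Theorem \ref{extremal}, it suffices to prove \eqref{costate} for all small $s$.

Suppose that it fails along a sequence $s_j\to0$. By Remark \ref{pmp}, there are controls $u_j$, disturbances $d_j$, trajectories $x_j$ and costates $p_j$ on $[0,\tau]$ with $|p_j(\tau)|^*=1$, $|p_j(0)|^*>\theta$ and, almost everywhere,
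\[
\dot p_j=-M^Tp_j-k_j\,c\,b^Tp_j,\qquad d_j\,b^Tp_j=\bar d\,|b^Tp_j| ,
\]
where $k_j=g'(c^Tx_j/s_j)$. The functions $k_j$ are uniformly bounded, and $x_j$, $p_j$ are uniformly bounded and uniformly Lipschitz. Pass to a subsequence such that $u_j\to u$, $x_j\to x$ and $p_j\to p$ uniformly, and $d_j\to d$ and $k_j\to k$ weak$^*$ in $L^\infty$. Since $g$ is bounded, the limits satisfy
\[
\dot x=Mx+\Gamma u+bd,\qquad\dot p=-M^Tp-k\,c\,b^Tp,\qquad d\,b^Tp=\bar d\,|b^Tp| ,
\]
with $|p(\tau)|^*=1$ and $|p(0)|^*\ge\theta$. As $p$ solves a linear equation, it never vanishes.

First, the set $J=\{t:b^Tp(t)=0\}$ has measure zero. Indeed, $\dot p=-M^Tp$ almost everywhere on $J$, and an absolutely continuous function has zero derivative almost everywhere on its zero set. By induction, $(M^ib)^Tp=0$ almost everywhere on $J$ for every $i\ge0$. By controllability, $p=0$ almost everywhere on $J$. So $J$ is null.

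Next, $c^Tx(t)\ne0$ almost everywhere. On each of the countably many intervals forming $[0,\tau]\setminus J$, the disturbance equals one of the constants $\pm\bar d$ almost everywhere. On such an interval,
\[
c^Tx(t)=-c^TM^{-1}(\Gamma u\pm\bar d\,b)+c^Te^{Mt}v
\]
for some vector $v$. The right--hand side is analytic on $\R$, and by \eqref{gain} it has a nonzero limit as $t\to\infty$. It therefore has finitely many zeros in the interval.

Consequently $|c^Tx_j(t)|/s_j\to\infty$ and $k_j(t)\to0$ for almost every $t$. By dominated convergence, $k=0$. Then $p(0)=e^{M^T\tau}p(\tau)$, so $|p(0)|^*\le\theta_0<\theta$. This is a contradiction.
\end{proof}

As an example, take the bistable oscillator
\[
\ddot y+\dot y+y=2s\tanh(y/s)+u+d,\qquad|u|\le\bar u,\quad|d|\le\bar d,\quad 0<\bar u<\bar d .
\]
For $u=d=0$ it has two stable equilibria and a saddle, so it is not $\delta$--GAS for any $s$ or $\tau$. The pair $(M,b)$ is controllable, and \eqref{gain} reads $|u|\ne\bar d$. Thus, for each $\tau$ and each fixed small $s$, the oscillator has $A\eps A$ bisimilar models with $O(\eps^{-2})$ states as $\eps\to0$. This includes precisions far finer than the distance between its equilibria.

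The disturbance is essential to this phenomenon. In the following scalar system, on which the control has no effect, the threshold can be found exactly.

\begin{proposition}
Consider $\dot x=-x+2\tanh x+d$ on $X=[-2-\bar d,2+\bar d]$, with measurable disturbances $|d|\le\bar d$. Let $d_*=\sqrt2-\ln(1+\sqrt2)\approx0.533$.
\begin{itemize}
\item[(i)] If $\bar d>d_*$, the system is set contractive for all sufficiently large $\tau$.
\item[(ii)] If $\bar d<d_*$, there is $\eps_0>0$ such that no symbolic model is $A\eps A$ bisimilar to $T_\tau(\Sigma)$, for any $\tau>0$ and $\eps<\eps_0$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $\varphi_\pm$ be the time--$\tau$ flows of $v_\pm(x)=-x+2\tanh x\pm\bar d$. By comparison, the reachable set from $x$ is $[\varphi_-(x),\varphi_+(x)]$. The function $-x+2\tanh x$ has exactly two critical points, with critical values $\pm d_*$.

(i) Each of $v_\pm$ has a single zero. It has negative derivative there, and this zero attracts $X$ uniformly. The derivative $\varphi_\pm'(x)$ is the exponential of the integral of $v_\pm'$ along the trajectory, so it tends to $0$ uniformly on $X$ as $\tau\to\infty$. Hence \eqref{contr} holds for the usual distance when $\tau$ is large.

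(ii) Now $v_+$ has three zeros $z_1<z_2<z_3$ in $X$, and $\varphi_+^k(y)\to z_1$ for every $y\in(z_1,z_2)$. Put $\eps_0=(z_2-z_1)/2$, and suppose that a model of precision $\eps<\eps_0$ exists.

Suppose that $x$ and $y$ are related to a common state $q$. Apply Definition \ref{bis}(ii) to $(y,q)$ to obtain a label $a$, and then Definition \ref{bis}(iii) to $(x,q)$ with this label. This shows that every successor of $x$ is related to a common state with some successor of $y$. By induction and comparison,
\[
\varphi_+^k(y)\ge\varphi_+^k(x)-2\eps\qquad\text{for all }k .
\]

Since $Q$ is finite, some sequence $x_j\uparrow z_2$ in $(z_1,z_2)$ is related to a single state. Take $y=x_1$ and $x=x_j$, and let $j\to\infty$. We get $\varphi_+^k(y)\ge z_2-2\eps>z_1$ for all $k$. This contradicts $\varphi_+^k(y)\to z_1$.
\end{proof}

\section{Conclusion}\label{sec6}

For sampled systems on a compact convex invariant set, we characterized when all fine discretizations are alternating approximately bisimilar to the system through control--preserving relations, and when the precision is proportional to the mesh. The second property is contraction of reachable sets. Disturbances can produce it in systems that are not incrementally stable, and for Lipschitz vector fields it yields models with the optimal order of states at polynomial cost.

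Three questions are left open: the converse for relations that may change the control, whether every set contractive system with continuous $\partial f/\partial x$ contracts a continuous Finsler metric, and an explicit value of $s_0$ in Theorem \ref{lurethm}.

\end{document}
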